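# One Counterfactual Distribution for Every Summary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a panel in which each observed entry holds $n$ measurements from its own distribution, and the aim is to impute the distribution of a missing entry. One fitted distribution answers many questions, but the best neighbors for one question may be poor neighbors for another. We ask whether one fit can be as accurate, for every summary, as nearest neighbors refitted to that summary. We answer this for summaries in the unit ball of a reproducing kernel Hilbert space. Kernel nearest neighbors can fail: with any kernel, its error may decay logarithmically where refitting gives a polynomial rate. Under staggered adoption and under missingness completely at random, a tuning-free barycenter with a separate kernel for each donor attains the nearest neighbor rate of every summary at once. Under general missingness no such estimator exists. If refitting guarantees squared error $\eta$, the best dimension-free guarantee for one fit is of order exactly $\sqrt\eta$, however long the panel.

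## 1. Introduction

A mobile health study records the step counts of $N$ users over $T$ periods, and only some periods are observed under the condition of interest. Choi, Feitelberg, Chin, Agarwal and Dwivedi [1] model such data as a *distributional matrix completion* problem:

$$
\text{entry }(i,t)=\begin{cases}X_1(i,t),\dots,X_n(i,t)\sim\mu_{i,t}&\text{if }A_{i,t}=1,\\ \text{unknown}&\text{if }A_{i,t}=0.\end{cases}
$$

Their estimator, kernel-NN, finds units that resemble the target unit in maximum mean discrepancy (MMD) and pools their measurements. In their HeartSteps study, they read nine summaries from one fitted distribution and compare the results with nine separately fitted scalar estimators.

This comparison suggests a question that an MMD guarantee cannot settle. The users who resemble the target in average activity need not resemble it in time spent inactive. Separate fits can use different neighbors for the two summaries, but their answers need not be consistent with any one distribution. *How much accuracy must be given up for all the answers to come from one fit?*

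With observed covariates nothing is given up, because the same local average serves every summary. With latent factors, the answer depends on the missingness pattern.

### 1.1 Our contributions and related work

- We show that no mixture of the donors' empirical distributions can match refitting in general (Prop. 1).
- We introduce directional-NN. Under staggered adoption, it matches the best donor weights for each summary up to an additive $\sqrt{\log(NT)/m}$, where $m$ is the number of pre-treatment periods (Thm. 1). Under this pattern, and when data are missing completely at random (MCAR), it adapts to the latent dimension of each summary (Cor. 1). It also recovers the MMD rates of [1], with no radius to tune and with $n=1$ allowed.
- We prove that a remainder of order $m^{-1/2}$ is necessary for one fit, in a model where refitting has error $O(1/m)$ (Thm. 2).
- For arbitrary missingness, we show that a refitting guarantee of $\eta$ becomes $\sqrt\eta$, with matching upper and lower bounds. For the linear kernel in dimension $d$, the exact order is $\min\{d\eta,\sqrt\eta\}$ (Thms. 3 and 4).

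**Distributional matrix completion.** Kernel-NN [1], Wasserstein nearest neighbors [2] and distributional synthetic controls [3] use one weight per donor. Wang and Wong [4] impose low rank on the kernel embeddings and bound a global error. Scalar nearest neighbors [5, 6] treats one summary at a time. To our knowledge, no earlier work asks whether one imputed distribution can adapt to each summary.

**Common and separate weights.** Sun, Ben-Michael and Feller [7] show that common synthetic control weights help when several outcomes share a factor structure. We allow each summary its own structure. Forecast reconciliation [8] makes finitely many forecasts consistent using their joint error covariance, which missing data can leave unidentified. Covariance intersection [9] fuses estimates without that covariance, and Thm. 3(b) combines its idea with optimal design.

**Online learning.** Chen [10] connects synthetic control to online regression. Our algorithm is an instance of Blackwell approachability [11], with a potential of the kind used in [12, 13]. Chernov and Vovk [14] compete with experts that each have their own loss, and Farina and Perdomo [15] generate distributions that pass infinite families of kernel tests. Our variant makes each step a convex barycenter problem, allows absent donors, and has regret logarithmic in $N$ and free of the dimension.

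### 1.2 Organization

Sec. 2 states the model and the benchmark, Sec. 3 the algorithm, and Sec. 4 the guarantees. All proofs are in the appendices.

**Notation.** The constants $c,C>0$ are universal unless stated otherwise. We write $h\otimes h'$ for the operator $f\mapsto\langle h',f\rangle h$, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $G_+$ for the positive part of a self-adjoint operator. For $B\succeq0$, set $\langle h,h'\rangle_B=\langle h,Bh'\rangle$ and $\|h\|_B^2=\langle h,h\rangle_B$. Standard basis vectors are denoted $\mathbf b_l$.

## 2. Background and problem set-up

### 2.1 Kernels and summaries

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\mathbf k$ be a continuous kernel with $\mathbf k(x,x)\le1$ and Hilbert space $\mathcal H$. We identify a measure with its mean embedding, so that $\langle f,\mu\rangle=\int f\,d\mu$ and $\|\mu-\nu\|$ is the MMD. The probability measures form a compact convex subset $\mathcal C$ of the unit ball of $\mathcal H$.

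A *summary* is a function $f\in\mathcal H$ with $\|f\|\le1$. A *single fit* is an estimator $\hat\mu$ with values in $\mathcal H$, computed without knowing which summary will be requested. Probability measures and signed measures both qualify.

Our upper bounds hold for every such kernel. Our lower bounds take $\mathcal X$ to be the Euclidean unit ball. They hold both for the linear kernel $x^\top y$ and for the exponential kernel $\exp(-\|x-y\|_2^2/2)$.

### 2.2 Modeling assumptions

We use the data generating process of [1], with $N,T\ge2$ and no smoothness condition.

**Assumption 1.**

1. $\mu_{i,t}=g(u_i,v_t)$ for a measurable distribution-valued map $g$.
2. The row factors $\mathcal U=(u_i)$ are i.i.d., the column factors $\mathcal V=(v_t)$ are i.i.d., and the two families are independent.
3. The pattern $\mathcal A=(A_{i,t})$ is independent of $\mathcal V$ given $\mathcal U$.
4. Given $(\mathcal U,\mathcal V,\mathcal A)$, the measurements are independent, with $X_\ell(i,t)\sim\mu_{i,t}$.

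For the analysis we generate measurements in every entry, observed or not, and write $Z_{i,t}$ for their empirical distribution. Given $(\mathcal U,\mathcal A)$, the columns $(v_t,Z_{1,t},\dots,Z_{N,t})$ are then i.i.d.

### 2.3 Estimand and benchmark

The target is $\mu_{1,1}$. Define the training columns, the overlaps and the donors by

$$
\mathcal T=\{s\ne1:A_{1,s}=1\},\qquad T_j=\sum_{s\in\mathcal T}A_{j,s},\qquad \mathcal J=\{j\neq1:A_{j,1}=1,\ T_j\ge1\},
$$

and let $m=|\mathcal T|$. A *criterion* is either $B=f\otimes f$ for a summary $f$, or the identity $B=I$. For a criterion $B$, set

$$
R_B(\hat\mu)=\mathbb E\big[\|\hat\mu-\mu_{1,1}\|_B^2\mid\mathcal U,\mathcal A\big],\qquad
\Delta_j(B)=\int\|g(u_j,v)-g(u_1,v)\|_B^2\,d\mathbb P_v .
$$

We write $f$ in place of $f\otimes f$. Thus $R_f$ is the mean squared error for the summary $f$, and $R_I$ is the squared MMD risk.

The benchmark is the optimized nearest neighbor bound

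$$
a(B)=\min_{\emptyset\ne S\subset\mathcal J}\Big\{\max_{j\in S}\big(\Delta_j(B)+e_j\big)+\frac1{n|S|}\Big\},\qquad e_j=24\sqrt{\frac{\log(NT)}{T_j}}. \tag{1}
$$

Up to logarithms, $a(I)$ is the guarantee of [1, Prop. 1] after tuning the radius and discarding donors with little overlap. Likewise, $a(f)$ is the guarantee for the kernel $f(x)f(y)$, that is, for nearest neighbors refitted to $f$. Step 1 of App. E verifies this directly. The minimizing set $S$ varies with $f$.

We say that $B$ has *latent dimension at most* $r\ge1$ if, for some $c_0\in(0,1]$, almost surely

$$
\mathbb P\big(\Delta_2(B)\le h^2\mid u_1\big)\ge c_0h^r\qquad\text{for all }h\in(0,1]. \tag{2}
$$

For example, (2) holds for $f$ when $u$ is uniform on a cube and $\langle f,g(u,v)\rangle$ is a Lipschitz function of $r$ coordinates of $u$, uniformly in $v$.

### 2.4 A family on which common weights fail

**Proposition 1 (Failure of donor mixtures).** *For all $N,T,n$ there is a model with $d=O(\log N)$, in which only entry $(1,1)$ is missing, and there are $d$ summaries with the following properties. Each satisfies (2) with $r=1$ and $c_0=1/2$. Yet every estimator $\hat\mu=\sum_{j\ne1}\hat w_jZ_{j,1}$ with $\hat w_j\ge0$ and $\sum_j\hat w_j\le1$ has*

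$$\mathbb E\langle f,\hat\mu-\mu_{1,1}\rangle^2\ge c/\log N$$

*for one of these summaries.*

The weights may depend on all the data, so this covers kernel-NN with any matching kernel and any radius. On the same summaries, Cor. 1 gives error $O\big(N^{-2/3}+\sqrt{\log(NT)/T}\big)$.

## 3. Directional-NN algorithm

Kernel-NN minimizes $\sum_j\|Z_{j,1}-\nu\|^2_{Q_j}$ over $\nu$, with $Q_j=I$ for neighbors and $Q_j=0$ otherwise. We let $Q_j$ be any positive operator. Each donor then has its own kernel $\langle\mathbf k(x,\cdot),Q_j\mathbf k(y,\cdot)\rangle$ and can act as a neighbor in some directions only.

Let $\phi_t(x)=t^{-1/2}\exp(x^2/2t)$. Initialize $G_j=0$ and $t_j=1$ for $j\ne1$. Visit the columns $s\in\mathcal T$ in order, set $\mathcal J_s=\{j\in\mathcal J:A_{j,s}=1\}$, and perform three steps.

**(1) Donor kernels.** Let $\rho_j=\big(\|(G_j)_+\|_{\rm HS}^2+(\operatorname{tr}G_j)_+^2\big)^{1/2}$. Set $Q_j=0$ if $\rho_j=0$, and otherwise

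$$
Q_j=\frac{\phi_{t_j+1}(\rho_j+1)-\phi_{t_j+1}(\rho_j-1)}{2\rho_j}\,\big[(G_j)_++(\operatorname{tr}G_j)_+I\big]\succeq0 .
$$

**(2) Barycenter.** For a family $(z_j)$, let $\mathrm{bar}_s((z_j))$ be the least-norm minimizer of $\sum_j\|z_j-\nu\|^2_{Q_j}$ over $\nu\in\mathcal C$. Set $\nu_s=\mathrm{bar}_s((Z_{j,s})_{j\in\mathcal J_s})$.

**(3) Update.** For each $j\in\mathcal J_s$, increase $t_j$ by one and add to $G_j$ the self-adjoint part of $\frac16(Z_{1,s}-\nu_s)\otimes(Z_{j,s}-\nu_s)$.

The output is the probability measure

$$
\hat\mu^{\rm dir}=\frac1m\sum_{s\in\mathcal T}\mathrm{bar}_s\big((Z_{j,1})_{j\in\mathcal J_s}\big), \tag{3}
$$

or an arbitrary element of $\mathcal C$ if $m=0$. The quantity $\langle f,G_jf\rangle$ is positive when moving past predictions slightly toward donor $j$ would have improved the summary $f$.

**MCAR version.** Under MCAR we take $\mathcal J_s=\{j\ne1:A_{j,s}=1\}$. In (3), each $\mathrm{bar}_s$ then receives all $Z_{j,1}$ with $j\ne1$ and $A_{j,1}=1$.

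**Computation.** For finite $\mathcal X$, the algorithm uses $O(NT)$ eigendecompositions and $O(T)$ convex quadratic programs of dimension $|\mathcal X|$. For general $\mathcal X$, one may replace $\mathcal C$ by the unit ball of $\mathcal H$ without changing the proofs. The output is then a signed measure, and all computations take place in the span of at most $nNT$ observed features.

## 4. Main results

### 4.1 An instance-based guarantee for directional-NN

**Theorem 1 (One fit for all summaries).** *Let Assumption 1 hold, with $n\ge1$ and $\mathcal J\neq\emptyset$. The following bounds hold for every criterion $B$.*

*(a) If $T_j=m$ for every donor, as under staggered adoption, then*

$$
R_B(\hat\mu^{\rm dir})\le\min_{w\ge0,\ \sum_jw_j=1}R_B\Big(\sum_{j\in\mathcal J}w_jZ_{j,1}\Big)+24\sqrt{\frac{\log(NT)}m}.
$$

*(b) For any pattern, fix a nonempty $S\subset\mathcal J$ and $\kappa>0$. Let $k_s=|S\cap\mathcal J_s|$ and $\bar k=m^{-1}\sum_sk_s$. Then*

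$$
R_B(\hat\mu^{\rm dir})\le\frac{\bar k}{\kappa}\max_{j\in S}\big(\Delta_j(B)+e_j\big)+\frac1{n\kappa}+\frac{4\,|\{s\in\mathcal T:k_s<\kappa\}|}{m}.
$$

Convex weights learned from the other columns are independent of column 1, so their risk is at least the minimum in (a). Part (a) therefore compares directional-NN with the actual risk of scalar nearest neighbors refitted to $f$, of synthetic control refitted to $f$, and of kernel-NN with any kernel.

Part (b) gives $R_f(\hat\mu^{\rm dir})\le a(f)/\gamma$ whenever a fraction $\gamma$ of the best neighbors for $f$ is observed in each training column.

### 4.2 Recovery under staggered adoption and MCAR

**Corollary 1 (Adaptation to each summary).** *Let Assumption 1 hold in one of the following settings.*

*(a) Staggered adoption, with a fixed set of $K$ never-adopters, where unit 1 has at least $\tau\ge1$ pre-treatment periods and the target is a post-treatment entry.*

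*(b) MCAR with probability $p$. Set $K=p(N-1)$ and $\tau=p^2(T-1)$, and use the MCAR version of the algorithm.*

*If $K\ge2$, then every criterion satisfying (2) obeys*

$$
\mathbb E\|\hat\mu^{\rm dir}-\mu_{1,1}\|_B^2\le C(r,c_0)\left[(nK)^{-\frac2{r+2}}+\Big(\frac{\log K}K\Big)^{2/r}+\sqrt{\frac{\log(NT)}\tau}\right].
$$

For $B=I$, these are the rates of [1, Cors. 1 and 3], whose coverage conditions absorb the middle term up to logarithms. For a summary, the exponent involves only that summary's latent dimension. The algorithm is given neither $f$ nor $r$.

### 4.3 Optimality of the remainder

**Theorem 2 (The additive cost of one fit).** *For all $n,m\ge1$ there is a family of models with $N=3$, $T=m+1$ and $d=O(\sqrt{nm})$, in which only entry $(1,1)$ is missing. Each model has two summaries $f,f'$, each of which one donor predicts without error. Moreover:*

*(a) For either summary, using the donor with the smaller training squared error has risk at most $4/(nm)$.*

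*(b) Every single fit has $\max\{R_f(\hat\mu),R_{f'}(\hat\mu)\}\ge c/\sqrt{nm}$ in some model of the family.*

For fixed $n$, the remainder in Thm. 1(a) is thus optimal up to its logarithm. This remains true if the oracle term is multiplied by any constant, because that term is zero here.

### 4.4 The optimal guarantee under arbitrary missingness

The benchmark (1) only requires each donor to overlap with the target unit. Donors need not be observed together in any training column. This suffices for each summary separately, but it makes a single fit less accurate.

**Theorem 3 (Upper bound for every pattern).** *Let Assumption 1 hold, with $n\ge2$, and fix $\eta\in(0,1]$.*

*(a) There is a single fit with $R_f(\hat\mu)\le C\sqrt\eta$ for every summary with $a(f)\le\eta$. If $n\ge1/\eta$, it can be taken to be a probability measure.*

*(b) Suppose every $\mathbf k(x,\cdot)$ lies within distance $\sqrt\eta$ of a subspace of dimension $D\ge1$. Then there is a probability-valued fit with $R_f(\hat\mu)\le CD\eta$ for every summary with $a(f)\le\eta$.*

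**Theorem 4 (Matching lower bound).** *Let $n\ge1$, $d\ge100$ and $0<\eta\le10^{-4}$. For some $N$ and arbitrarily large $T$, there are a pattern and a finite family of models satisfying Assumption 1 with the following property. For every single fit $\hat\mu$, some model in the family has a summary with*

$$
a(f)\le\eta\qquad\text{and}\qquad R_f(\hat\mu)\ge c\min\{d\eta,\sqrt\eta\}.
$$

For the linear kernel $D=d$, so the worst-case error is of order $\min\{d\eta,\sqrt\eta\}$, with no logarithmic gap.

For the exponential kernel, the order is $\sqrt\eta$ once $d\ge\eta^{-1/2}$. For fixed $d$ it is $O(\eta\log^d(2/\eta))$. Indeed, keeping the terms of degree below $q$ in the kernel's Taylor expansion uses at most $q^d$ dimensions and leaves squared distance at most $\|x\|_2^{2q}/q!$.

The loss in Thm. 4 is caused by the pattern. If the same distributions were observed in all training entries, Thm. 1(a) would give error at most $\eta$.

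### 4.5 Proof strategy

For Thm. 1, the optimality condition of the barycenter is exactly the inequality that stops a potential of the operators $G_j$ from growing. The residuals therefore cannot correlate much with any donor's suggested correction, in any direction.

For Thm. 3(a), we reconcile the refitted summaries by ridge regression with penalty $\lambda$. The bias can be spread over the summaries using the target row alone, leaving $O(\lambda)$ in each. The refitting errors contribute $O(\eta/\lambda)$ however they are correlated. Taking $\lambda=\sqrt\eta$ balances the two.

For Thm. 4, each donor reports one projection of the target, and the directions are equiangular. The donors' small errors jointly imitate a large shift in one hidden direction. The donors who could reveal that shift are indistinguishable from the many donors with occasional large errors. All pairwise laws agree across the models, so training data cannot identify the direction.

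## 5. Discussion

When donors are observed together, one distribution can match the nearest neighbor guarantee of every summary. When they are only observed with the target unit, the best dimension-free guarantee is the square root of the refitting guarantee. Overlap among donors is therefore a design consideration that bounds for a single criterion do not reveal.

Some questions remain open. The estimators of Thm. 3 take $\eta$ as input, and we do not claim that they are computationally efficient. We do not know whether Thm. 3(a) holds for probability measures when $n<1/\eta$. Nonlinear summaries, such as quantiles, are outside our analysis.

## Appendix A. Proof of Prop. 1: Failure of donor mixtures

**Conventions for all lower bounds.** For $\theta\in\mathbb R^d$, let $f_\theta(x)=\theta^\top x$ for the linear kernel and $f_\theta(x)=e^{-\|x\|_2^2/2}\theta^\top x$ for the exponential kernel. The latter kernel has features $e^{-\|x\|_2^2/2}x^\alpha/\sqrt{\alpha!}$, so $\|f_\theta\|\le\|\theta\|_2$ in both cases. On the unit sphere, $f_\theta(x)=c_{\mathbf k}\theta^\top x$ with $c_{\mathbf k}\in\{1,e^{-1/2}\}$.

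In Apps. D and F, we move each measurement $x$ to the sphere by appending the coordinate $\sqrt{1-\|x\|_2^2}$, on which every $\theta$ vanishes. The row factors there are uniform on a finite set of labels, and we condition on the assignment described.

**The construction.** Let $q=\lceil8\log(2N)\rceil$ and $d=2q$. Draw $u$ uniformly from $[-1,1]^q$ and $v$ uniformly from $[-1,1]$. Let $g(u,v)$ be the point mass at the unit vector

$$
x(u,v)=q^{-1/2}\big(\cos\pi(u(l)-v),\ \sin\pi(u(l)-v)\big)_{l\le q}.
$$

Since $q>\pi^2$, each summary $f_{\mathbf b_l}$ takes a value that is a 1-Lipschitz function of one coordinate of $u$. This gives (2) with $r=1$ and $c_0=1/2$.

Write $x_j=x(u_j,v_1)$. For $j\ne1$, the product $x_j^\top x_1$ is an average of $q$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, $\max_{j\ne1}x_j^\top x_1\le1/2$ with probability at least $1-Ne^{-q/8}\ge1/2$. On this event,

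$$
\Big\|x_1-\sum_j\hat w_jx_j\Big\|_2\ge1-\sum_j\hat w_jx_j^\top x_1\ge\tfrac12 .
$$

The $d$ mean squared errors therefore sum to at least $c_{\mathbf k}^2/8$. One of them is at least $c_{\mathbf k}^2/(16q)$. ∎

## Appendix B. Proof of Thm. 1: One fit for all summaries

**Lemma B.1 (Regret in every direction).** *For either version of the algorithm, any data, any criterion $B$ and any $j\neq1$,*

$$
\sum_{s:\,j\in\mathcal J_s}\langle Z_{1,s}-\nu_s,\ Z_{j,s}-\nu_s\rangle_B\le12\sqrt{T_j\log(NT)} .
$$

*Proof.* Work in the Hilbert space of pairs $(M,y)$, with $M$ self-adjoint and squared norm $\|M\|_{\rm HS}^2+y^2$. For a finite-rank $G$, put $\bar G=(G,\operatorname{tr}G)$ and $\bar G_+=(G_+,(\operatorname{tr}G)_+)$. Then $\rho=\|\bar G_+\|$ is the distance from $\bar G$ to the cone $\{M\preceq0,\ y\le0\}$, and $\bar G-\bar G_+$ lies in this cone.

Consider one update $G\mapsto G+X$ of one donor, and drop the index $j$. Both factors in the update have norm at most 2, so $\|\bar X\|\le4\sqrt2/6\le1$. Let $\vartheta=\langle\bar G_+,\bar X\rangle/\rho\in[-1,1]$, with $\vartheta=0$ if $\rho=0$. The new distance $\rho'$ satisfies

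$$
\rho'^2\le\|\bar G_++\bar X\|^2\le\rho^2+2\rho\vartheta+1=\tfrac{1+\vartheta}2(\rho+1)^2+\tfrac{1-\vartheta}2(\rho-1)^2 .
$$

By convexity of the exponential and the definition of $Q$,

$$
\phi_{t+1}(\rho')\le\tfrac12\big[\phi_{t+1}(\rho+1)+\phi_{t+1}(\rho-1)\big]+\operatorname{tr}(QX)\le\phi_t(\rho)+\operatorname{tr}(QX).
$$

The second inequality uses $\phi_t(x)=(2\pi)^{-1/2}\int e^{\lambda x-\lambda^2t/2}d\lambda$ and $\cosh\lambda\le e^{\lambda^2/2}$.

Since $Z_{1,s}\in\mathcal C$, the first-order condition for the barycenter gives

$$
\sum_{j\in\mathcal J_s}\operatorname{tr}(Q_jX_j)=\tfrac16\sum_{j\in\mathcal J_s}\langle Z_{1,s}-\nu_s,\ Q_j(Z_{j,s}-\nu_s)\rangle\le0 .
$$

Hence $\sum_j\phi_{t_j}(\rho_j)$ never exceeds its initial value $N-1$. A donor that is ever updated ends with $t_j=T_j+1\le\min\{2T_j,T\}$. Therefore

$$\rho_j^2\le2t_j\log(N\sqrt{t_j})\le4T_j\log(NT).$$

The sum in the lemma equals $6\operatorname{tr}(BG_j)$, which is at most $6\rho_j$ for either kind of criterion. ∎

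**From training columns to the target.** Condition on $(\mathcal U,\mathcal A)$ and let $L_s=\|\nu_s-\mu_{1,s}\|_B^2\le4$. The map $\mathrm{bar}_s$ depends only on training columns before $s$. Columns 1 and $s$ have the same law and are independent of those columns. Convexity applied to (3) gives

$$
R_B(\hat\mu^{\rm dir})\le\frac1m\sum_s\mathbb EL_s. \tag{4}
$$

**Comparison with fixed weights.** Fix $w_j\ge0$. Let $W_s=\sum_{j\in\mathcal J_s}w_j$ and $\bar Z_s=W_s^{-1}\sum_{j\in\mathcal J_s}w_jZ_{j,s}$, omitting terms with $W_s=0$ below.

Given $v_s$, the earlier columns and the donors' measurements, $Z_{1,s}$ has mean $\mu_{1,s}$. We may therefore replace $Z_{1,s}$ by $\mu_{1,s}$ after taking expectations in Lem. B.1. Also,

$$
2\langle\mu_{1,s}-\nu_s,\bar Z_s-\nu_s\rangle_B\ge L_s-\|\bar Z_s-\mu_{1,s}\|_B^2 .
$$

Multiplying the lemma by $w_j$ and summing over $j$ yields

$$
\sum_s\mathbb E[W_sL_s]\le\sum_s\mathbb E\big[W_s\|\bar Z_s-\mu_{1,s}\|_B^2\big]+24\sum_jw_j\,\mathbb E\sqrt{T_j\log(NT)}. \tag{5}
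$$

In part (a), $W_s=1$ and $T_j=m$, so (4) and (5) prove the claim.

For part (b), take $w_j=\mathbf 1\{j\in S\}$, so that $W_s=k_s$. Given $v_s$, the errors $Z_{j,s}-\mu_{j,s}$ are independent and centered, with second moment at most $1/n$. Since $B\preceq I$, Jensen's inequality for the bias gives

$$
k_s\,\mathbb E\|\bar Z_s-\mu_{1,s}\|_B^2\le\sum_{j\in S\cap\mathcal J_s}\Delta_j(B)+\frac1n. \tag{6}
$$

Thus $\sum_sk_s\mathbb EL_s\le\sum_{j\in S}T_j(\Delta_j(B)+e_j)+m/n$. Now use $\sum_{j\in S}T_j=m\bar k$, the bound $L_s\le k_sL_s/\kappa+4\cdot\mathbf 1\{k_s<\kappa\}$, and (4). ∎

## Appendix C. Proof of Cor. 1: Adaptation to each summary

Set

$$h=\max\big\{(nK)^{-1/(r+2)},\ \big(32\log K/(c_0K)\big)^{1/r}\big\}.$$

The loss is at most 4, so we may assume $h\le1$. Let $S$ consist of the candidates with $\Delta_j(B)\le h^2$. The candidates are the never-adopters in (a), where we set $p=1$, and all $j\ne1$ in (b).

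By (2) and Chernoff's inequality, $p|S|\ge c_0Kh^r/2$ except with probability $e^{-c_0Kh^r/8}\le K^{-2}\le h^2$. When this bound on $p|S|$ holds,

$$
\frac1{np|S|}\le\frac{2h^2}{c_0},\qquad e^{-p|S|/8}\le K^{-2}\le h^2. \tag{7}
$$

Part (a) follows from Thm. 1(a) with uniform weights on $S$, together with (6) and (7).

For part (b), condition only on $\mathcal U$ and the first row of $\mathcal A$. The columns, including their donor indicators, are i.i.d. The derivations of (4) and (5) therefore apply under this conditioning to the MCAR version, and (6) holds given the indicators. Here $k_s\sim\mathrm{Bin}(|S|,p)$ and $\mathbb E\sqrt{T_j}\le\sqrt{pm}$. Taking $\kappa=p|S|/2$ bounds the conditional risk by

$$
2h^2+\frac2{np|S|}+48\sqrt{\frac{\log(NT)}{pm}}+4e^{-p|S|/8}.
$$

Finally, $pm\ge\tau/2$ except with probability $e^{-p(T-1)/8}\le C/\sqrt\tau$. Apply (7). ∎

## Appendix D. Proof of Thm. 2: The additive cost of one fit

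Let $q=\lceil4\sqrt{nm}\rceil$ and let $v$ be uniform on $[q]$. The models are indexed by $w\in\{\pm1\}^q$ and use coordinates $0,1,\dots,q$.

- Unit 1 has measurements $\pm\mathbf b_0$, with mean $(w_v/\sqrt q)\mathbf b_0$.
- Unit 2 has the constant measurement $0$.
- Unit 3 has the constant measurement $\mathbf b_v$.

Put $\theta=(2q)^{-1/2}\sum_{l=1}^qw_l\mathbf b_l$ and $\theta'=\theta+\mathbf b_0/\sqrt2$. Unit 2 predicts $f=f_\theta$ exactly, and unit 3 predicts $f'=f_{\theta'}$ exactly.

**Part (a).** For either summary, the two donors' values in column $s$ differ by $\delta_s=\pm\delta$, where $\delta=c_{\mathbf k}/\sqrt{2q}$. The target's empirical value differs from that of the correct donor by a noise $\xi_s$. Given $v_s$, this noise is centered with variance at most $1/n$.

A wrong choice requires $2|\sum_s\delta_s\xi_s|\ge m\delta^2$. By Chebyshev's inequality, this has probability at most $4/(nm\delta^2)$. A wrong choice incurs loss $\delta^2$, and a correct one incurs none.

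**Part (b).** Let $\hat x=\langle f_{\mathbf b_0},\hat\mu\rangle/c_{\mathbf k}$. Since $f'-f=f_{\mathbf b_0}/\sqrt2$,

$$
2R_f+2R_{f'}\ge\tfrac12c_{\mathbf k}^2\,\mathbb E\big(\hat x-w_{v_1}/\sqrt q\big)^2 .
$$

Condition on $v_1=l$. Flipping $w_l$ affects only the training measurements of unit 1 in columns with $v_s=l$. With $\gamma=q^{-1/2}\le1/2$, the Kullback–Leibler divergence between the two data laws is

$$\frac{nm}q\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4nm}{q^2}\le\frac14 .$$

By Pinsker's inequality, the sign of $\hat x$ differs from $w_l$ with probability at least $1/4$, on average over $w$. Hence $2R_f+2R_{f'}\ge c_{\mathbf k}^2/(8q)$ for some $w$. ∎

## Appendix E. Proof of Thm. 3: Upper bound for every pattern

Condition on $(\mathcal U,\mathcal A)$. Keep only the donors with $e_j\le\eta$. If there are none, no summary has $a(f)\le\eta$ and there is nothing to prove.

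Each retained donor has $T_j\ge576\log(NT)/\eta^2$. Reserve $m_0=\lceil1/\eta\rceil$ training columns. At least $T_j/2$ of the overlap columns of donor $j$ remain unreserved.

**Step 1: Refitting.** For $\ell=1,2$, let $h_\ell=\mathbf k(X_\ell(j,s),\cdot)-\mathbf k(X_\ell(1,s),\cdot)$. Let $\hat\Gamma_j$ be the average of $h_1\otimes h_2$ over the unreserved overlap columns. Its mean $\Gamma_j$ satisfies $\langle f,\Gamma_jf\rangle=\Delta_j(f)$.

By [16, Thm. 3.5], an average of $k$ independent centered Hilbert space vectors of norm at most $b$ has norm above $\eta$ with probability at most $2\exp(-k\eta^2/2b^2)$. With $b=8$ and a union bound, the event

$$\mathcal E=\{\max_j\|\hat\Gamma_j-\Gamma_j\|_{\rm HS}\le\eta\}$$

fails with probability at most $2N(NT)^{-2}\le T^{-2}\le\eta$.

Let $\mathcal G$ be the set of summaries $f$ for which some nonempty set $S_f$ of retained donors satisfies

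$$\max_{j\in S_f}\langle f,\hat\Gamma_jf\rangle+\frac1{n|S_f|}\le2\eta .$$

If $\mathcal G$ is empty, output any probability measure. Otherwise, choose such a set for each $f\in\mathcal G$ by a fixed rule, and define the refitted value $y_f=|S_f|^{-1}\sum_{j\in S_f}\langle f,Z_{j,1}\rangle$.

On $\mathcal E$, the set $\mathcal G$ contains every $f$ with $a(f)\le\eta$. The calculation in (6) also gives, on $\mathcal E$,

$$
\mathbb E_1\big(y_f-\langle f,\mu_{1,1}\rangle\big)^2\le3\eta\qquad\text{for all }f\in\mathcal G, \tag{8}
$$

where $\mathbb E_1$ integrates over column 1 only.

**Step 2: A stable reconciliation map.** Let $\lambda=\sqrt\eta$. Let $\mathcal K=\mathcal C$ if $n\ge1/\eta$, and $\mathcal K=\mathcal H$ otherwise. For a finitely supported probability $\pi$ on $\mathcal G$, define

$$
\Psi_\pi(z)=\operatorname*{argmin}_{h\in\mathcal K}\ \sum_f\pi_f\big(\langle f,h\rangle-z_f\big)^2+\lambda\|h\|^2 .
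$$

For $\nu\in\mathcal C$, write $\Psi_\pi[\nu]$ for the value at $z_f=\langle f,\nu\rangle$. Comparing with $h=\nu$ gives

$$
\sum_f\pi_f\langle f,\Psi_\pi[\nu]-\nu\rangle^2\le\lambda,\qquad\|\Psi_\pi[\nu]\|\le1. \tag{9}
$$

Let $\delta=\Psi_\pi(z)-\Psi_\pi(z')$. Adding the two first-order conditions gives

$$\sum_f\pi_f\langle f,\delta\rangle^2+\lambda\|\delta\|^2\le\sum_f\pi_f\langle f,\delta\rangle(z_f-z_f').$$

Since $xy\le x^2+y^2/4$, it follows that

$$
\|\Psi_\pi(z)-\Psi_\pi(z')\|^2\le\frac1{4\lambda}\sum_f\pi_f(z_f-z'_f)^2. \tag{10}
$$

**Step 3: Spreading the bias.** Let $\mathcal B$ be the closed convex hull of $\{f\otimes f:f\in\mathcal G\}$ in Hilbert–Schmidt norm. We run projected gradient ascent [17] over the reserved columns, starting from a point of $\mathcal B$ chosen without looking at them.

At column $s$, with current iterate $B_s$, choose a finitely supported $\pi_s$ with $\|\sum_f\pi_{s,f}\,f\otimes f-B_s\|_{\rm HS}\le\lambda$. Set $\xi_s=\Psi_{\pi_s}[Z_{1,s}]-Z_{1,s}$. The next iterate is the projection of $B_s+\gamma\,\xi_s\otimes\xi_s$ onto $\mathcal B$, where $\gamma=1/(2\sqrt{m_0})$.

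By (9), $\|\xi_s\|\le2$ and $\|\xi_s\|^2_{B_s}\le\lambda+4\lambda$. The set $\mathcal B$ has diameter at most 2. Telescoping $\|B_s-f\otimes f\|_{\rm HS}^2$ therefore gives, for every $f\in\mathcal G$,

$$
\sum_s\big(\langle f,\xi_s\rangle^2-\|\xi_s\|_{B_s}^2\big)\le\frac2\gamma+8\gamma m_0=8\sqrt{m_0}.
$$

Condition on the unreserved training columns. The design $\pi_s$ then depends only on earlier reserved columns, so $(\pi_s,Z_{1,s})$ and $(\pi_s,Z_{1,1})$ have the same law. Since $m_0^{-1/2}\le\lambda$,

$$
\frac1{m_0}\sum_s\mathbb E\langle f,\Psi_{\pi_s}[Z_{1,1}]-Z_{1,1}\rangle^2\le13\lambda\qquad\text{for all }f\in\mathcal G. \tag{11}
$$

**Step 4: Proof of (a).** Output $\hat\mu=m_0^{-1}\sum_s\Psi_{\pi_s}(y)$, which does not use $Z_{1,1}$. Suppose that $\mathcal E$ holds and $f\in\mathcal G$.

If $\mathcal K=\mathcal H$, then $\Psi_\pi[\cdot]$ is linear. By Jensen's inequality, (11) holds with $\mu_{1,1}$ in place of $Z_{1,1}$. By (8) and (10), $\mathbb E\|\Psi_{\pi_s}(y)-\Psi_{\pi_s}[\mu_{1,1}]\|^2\le\lambda$. The conditional risk is therefore at most $2(13+1)\lambda$.

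If $\mathcal K=\mathcal C$, then $\mathbb E\|Z_{1,1}-\mu_{1,1}\|^2\le1/n\le\eta$. So (8) holds with $Z_{1,1}$ in place of $\mu_{1,1}$ and with bound $8\eta$. By (10), $\mathbb E\|\Psi_{\pi_s}(y)-\Psi_{\pi_s}[Z_{1,1}]\|^2\le2\lambda$. Together with (11), the conditional risk is at most $3(2+13+1)\lambda$.

In both cases $\|\hat\mu\|^2\le1/\lambda$ always holds. For $\mathcal K=\mathcal H$, this follows by comparing with $h=0$ and using $|y_f|\le1$. Thus $\mathcal E^c$ contributes at most $4\eta/\lambda=4\lambda$.

**Step 5: Proof of (b).** Let $P$ be the orthogonal projection onto the given subspace. The operators $\hat\Gamma_j$ have finite rank, so $\mathcal G$ is weakly compact and $P\mathcal G$ is compact.

The Kiefer–Wolfowitz theorem [18] states that every compact set in $\mathbb R^D$ carries a finitely supported probability $\pi$ such that $\langle x,h\rangle^2\le D\sum_{x'}\pi_{x'}\langle x',h\rangle^2$ for all $x$ in the set and all $h$. Apply it to $P\mathcal G$ and lift $\pi$ to $\mathcal G$.

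Let $\hat\mu$ minimize $\sum_{f'}\pi_{f'}(\langle f',h\rangle-y_{f'})^2$ over $h\in\mathcal C$, and put $\delta=\hat\mu-\mu_{1,1}$. Projection onto a convex set is nonexpansive, so on $\mathcal E$ the bound (8) gives $\mathbb E_1\sum_{f'}\pi_{f'}\langle f',\delta\rangle^2\le3\eta$. Also $\|\delta-P\delta\|^2\le4\eta$. Hence, for $f\in\mathcal G$,

$$
\langle f,\delta\rangle^2\le2D\sum_{f'}\pi_{f'}\langle f',P\delta\rangle^2+8\eta\le4D\sum_{f'}\pi_{f'}\langle f',\delta\rangle^2+(16D+8)\eta .
$$

Take expectations. The event $\mathcal E^c$ adds at most $4\eta$. ∎

## Appendix F. Proof of Thm. 4: Matching lower bound

**Equiangular directions.** Let $q$ be the largest power of two such that $D:=3q^2/2<\min\{d,\eta^{-1/2}\}$. Then $q\ge8$ and $4D\ge\min\{d,\eta^{-1/2}\}$.

The space $\mathbb R^{q^2}$ contains $q^2/2$ orthonormal bases such that vectors from different bases have inner product $\pm1/q$ [19]. Following [20], append $q^{-1/2}\mathbf b_l\in\mathbb R^{q^2/2}$ to each vector of the $l$th basis and normalize. This gives $M=q^4/2$ unit vectors $\theta_1,\dots,\theta_M\in\mathbb R^D$ with

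$$|\theta_j^\top\theta_{j'}|=1/\beta\quad\text{for }j\ne j',\qquad\text{where }\beta=q+1\le\sqrt D .$$

**The models.** Set $\alpha=4D/M=12/q^2\le1/2$ and $\varrho=9\beta\sqrt D$. A column factor consists of the following independent variables:

- a point $x$, uniform on the centered ball $\mathbb B\subset\mathbb R^D$ of radius $\varrho$;
- a uniform sign $\sigma$;
- variables $\epsilon_1,\dots,\epsilon_M$, each equal to $\pm1$ with probability $\alpha/2$ each and to $0$ otherwise.

In model $J\in[M]$, define

$$
x'=x-\sigma\beta\theta_J,\qquad z_j=\epsilon_j+\sigma\mathbf 1\{j=J\},\qquad y_j=\theta_j^\top x'+qz_j .
$$

Then

$$
y_j-\theta_j^\top x=q\epsilon_j+\sigma\big(q\mathbf 1\{j=J\}-\beta\,\theta_j^\top\theta_J\big). \tag{12}
$$

The bracket equals $\pm1$ for every $j$, including $j=J$. So the law of $(x,y_j)$ does not depend on $J$, and the second moment of (12) is $q^2\alpha+1=13$.

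Let $\gamma=\sqrt\eta/18$. The distribution of unit 1 is the point mass at $\gamma x$. There are $M$ groups of $\lceil3/\eta\rceil$ donors, and each donor in group $j$ has the point mass at $\gamma y_j\theta_j$. These points lie in the unit ball, because $\|x\|_2$ and $|y_j|$ are at most $\varrho+\beta\le18D$.

**The pattern.** In column 1, all donors are observed and unit 1 is missing. In every other column, unit 1 and exactly one group are observed. Give each group the same number of columns, large enough that every $e_j\le\eta/3$. Taking $S$ in (1) to be group $J$ shows that

$$a(f_{\theta_J})\le13\gamma^2+\eta/3+\eta/3\le\eta .$$

**Reduction to column 1.** By (12), the data outside column 1 have the same law in every model. They are also independent of column 1, so we may fix them, along with any randomness of the estimator.

By linearity, there is $\hat x\in\mathbb R^D$ with $\langle f_\theta,\hat\mu\rangle=c_{\mathbf k}\gamma\,\theta^\top\hat x$ for all $\theta\in\mathbb R^D$. It is a function of $(y_j)_j$. Therefore $h=(\hat x-x')/\beta$ is a function of $(x',z)$, and this function does not depend on $J$. The loss for $f_{\theta_J}$ in model $J$ is

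$$
c_{\mathbf k}^2\gamma^2\beta^2\,(\theta_J^\top h-\sigma)^2. \tag{13}
$$

**Change of measure.** Under a reference law $\mathbb P_0$, let $x'$ be uniform on $\mathbb B$, and let $z$ be independent of $x'$ with the law of $(\epsilon_j)_j$. Define

$$
\Lambda=\{j:\ z_j\ne0,\ \ x'+\beta\theta_j\in\mathbb B,\ \ x'-\beta\theta_j\in\mathbb B\}.
$$

In model $J$, restrict to the event $\epsilon_J=0$, on which $z_J=\sigma$. Each value $z_J=\pm1$ then has mass $(1-\alpha)/2$, compared with $\alpha/2$ under $\mathbb P_0$. The other coordinates of $z$ have the same law as under $\mathbb P_0$.

Given $z$, the point $x'$ is uniform on $\mathbb B-z_J\beta\theta_J$. Its density equals the reference density wherever $J\in\Lambda$. Averaging over $J$ gives

$$
\frac1M\sum_J\mathbb E_J(\theta_J^\top h-\sigma)^2\ge\frac{1-\alpha}{\alpha M}\,\mathbb E_0\sum_{j\in\Lambda}(\theta_j^\top h-z_j)^2. \tag{14}
$$

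**Counting dimensions.** Under $\mathbb P_0$, condition on $x'$ and the support of $z$. Then $\Lambda$ is fixed, and $(z_j)_{j\in\Lambda}$ consists of independent uniform signs. Whatever $h$ is, the vector $(\theta_j^\top h)_{j\in\Lambda}$ lies in a fixed subspace of dimension at most $D$. The expected squared distance from the sign vector to this subspace is at least $|\Lambda|-D$.

It remains to bound $\mathbb E_0|\Lambda|$. With probability $(1-\frac1{2D})^{D/2}\ge3/4$,

$$\|x'\|_2^2\le\varrho^2\big(1-\tfrac1{2D}\big)=\varrho^2-40.5\beta^2 .$$

Also $\mathbb E_0(\theta_j^\top x')^2\le\varrho^2/D=81\beta^2$, so $|\theta_j^\top x'|\le18\beta$ with probability at least $3/4$. When both bounds hold,

$$\|x'\pm\beta\theta_j\|_2^2\le\varrho^2-40.5\beta^2+37\beta^2<\varrho^2 .$$

Hence $\mathbb E_0|\Lambda|\ge\alpha M/2=2D$. The right side of (14) is therefore at least $(1-\alpha)D/(4D)\ge1/8$.

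This bound holds for every value of the fixed data. Integrating over them and using (13), some model $J$ has

$$
R_{f_{\theta_J}}(\hat\mu)\ge\frac{c_{\mathbf k}^2\gamma^2\beta^2}8\ge c\,\eta D\ge\frac c4\min\{d\eta,\sqrt\eta\}.\qquad∎
$$
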